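\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\bA{\mathbf A}
\def\bE{\mathbf E}
\def\bM{\mathbf M}
\def\bX{\mathbf X}
\def\ba{\mathbf a}
\def\bx{\mathbf x}
\def\loss{\mathcal L}
\def\one{\mathbf 1}
\def\E{\mathbb E}
\def\done{\hfill$\blacksquare$\medskip}

\title{The Limits of Sparse Convex Clustering\\ with Nearest-Neighbor Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse convex clustering adds a group-lasso penalty to convex clustering, so that uninformative features drop out of the fit. Its fusion weights, however, are computed from all the features. In this paper, we determine what this costs. We consider a two-cluster Gaussian mixture with unit noise variance in which $s$ of the $p$ features have cluster means $\pm\mu$. Here $\mu$ is fixed, $p$ is polynomial in the sample size $n$, and $\log n\ll s\ll\sqrt p$. We allow any number of nearest neighbors, any nonincreasing kernel, the $L_1$ or $L_2$ fusion norm, and any penalty levels and feature weights, even if they are chosen with knowledge of the truth. With high probability, the smallest attainable squared error, divided by $ns$, is
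\[
\exp\big\{-8\mu^2s\sqrt{\log n/(3p)}\big\}
\]
up to factors depending only on $\mu$. Hence this error can vanish if and only if $s\gg\sqrt{p/\log n}$. For small $\mu$, we also locate the threshold for exact recovery of the clusters. By contrast, the error is $(2+o(1))/n$ throughout this regime if the weights are computed after a screening step.
\end{abstract}

\section{Introduction}

Convex clustering gives each observation its own center and merges the centers through a penalty on their pairwise differences (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011). To handle data in which most features are noise, Wang, Zhang, Sun and Fang (2018) proposed \emph{sparse convex clustering}. For a data matrix $\bX\in\mathbb R^{n\times p}$, their estimator is
\begin{equation}\label{scc}
\wh\bA=\mathop{\rm argmin}_{\bA\in\mathbb R^{n\times p}}\ \frac12\|\bX-\bA\|_F^2+\gamma_1\sum_{i<k}w_{ik}\|A_i-A_k\|_q+\gamma_2\sum_{j=1}^pu_j\|\ba_j\|_2,
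\end{equation}
where $A_i$ is the $i$-th row of $\bA$ and $\ba_j$ is its $j$-th column. Equal rows of $\wh\bA$ define the clusters, and nonzero columns define the selected features.

Wang et al.\ (2018) state prediction error bounds for $q\in\{1,2\}$ and uniform weights $w_{ik}=1$. In their experiments they use a Gaussian kernel restricted to nearest neighbors, adaptive factors $u_j$, and penalty levels chosen by stability. One may hope that these refinements give what sparse methods usually give, namely an error that depends on $p$ only through $\log p$.

In this article, we show that they do not, and we find the best rate that they can give. We work with the two-cluster Gaussian model used in the simulations of Wang et al. There are $s$ informative features of fixed strength $\mu$, the dimension $p$ is polynomial in $n$, and $\log n\ll s\ll\sqrt p$. The answer is governed by the number
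\begin{equation}\label{rho}
\rho=\exp\Big\{-4\mu^2s\sqrt{\frac{\log n}{3p}}\Big\}.
\end{equation}
With high probability, every choice of the neighborhood size, the nonincreasing kernel, $q\in\{1,2\}$, $\gamma_1$, $\gamma_2$ and $(u_j)$ has squared error at least of order $ns\rho^2$. This order is attained. When $\rho$ is below a small multiple of $\min(1,\mu)$, an explicit data-driven choice attains it and also recovers the clusters and the features exactly. When $\rho$ is above a large multiple of $\mu$, no choice recovers the clusters.

For example, take $p=n$, $s=\lfloor n^{0.49}\rfloor$ and $\mu=1$. This problem is easy, because the sample variances identify the informative features and those features separate the clusters. Yet no choice above improves by more than a constant factor on the estimate $\wh\bA=\mathbf 0$.

The reason is that the group-lasso penalty removes the noise features from the fit, but not from the graph. Weights that are strong enough to remove the noise from a typical observation also pull the two clusters together, with a relative strength of at least order $\rho$.

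\subsection{Related Work}

The prediction bounds of Tan and Witten (2015) and Wang et al.\ (2018) concern uniform weights. Rosen, Chi and Xu (2026) allow a fixed connected graph in a biconvex model. The most general upper bounds for convex clustering that we know are those of Rosen and Xu (2026). They allow a data-dependent graph, through a term that involves the unknown noise and centers. That term is evaluated for graphs independent of the noise, and nearest-neighbor graphs are studied by simulation. Sun, Toh and Yuan (2021) give sufficient conditions for exact recovery when all within-cluster weights are positive. Dunlap and Mourrat (2022) prove consistency for localized weights in fixed dimension. The closest negative result is that of Dunlap and Mourrat (2024), who show that uniform weights cannot separate nearby balls. To our knowledge, no earlier lower bound covers the data-dependent weights used in practice, and no sharp rate was known for them in high dimension.

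Another line of work concerns the damage that noise features do to a neighbor graph. Chakraborty and Xu (2023) observe in an example that sparse convex clustering fails because of its weights. They, and Wang and Allen (2021), propose to recompute the weights from learned features. The diagnosis and the remedy are theirs, and we quantify the need for the remedy. Lindenbaum et al.\ (2021) give a condition under which all nearest neighbors lie in the correct cluster. In our model, an argument of that kind needs $s$ of order $\sqrt{p\log n}$. Our threshold is smaller by a factor $\log n$, and at the threshold a constant fraction of the edges are wrong. High-dimensional neighbor graphs also contain hubs, which are points of very large degree (Radovanovi\'c et al., 2010). Hubs are the main technical obstacle in both of our bounds.

\subsection{Paper Organization}

Section 2 describes the model and two properties of the weights. Section 3 gives the matching lower and upper bounds. Section 4 considers other ways to choose the weights, and Section 5 concludes. All proofs are in the Appendix.

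\section{Sparse Convex Clustering with Nearest-Neighbor Weights}

\subsection{Model}

Let the labels $z_1,\ldots,z_n$ be independent and uniform on $\{-1,1\}$. Let $S=\{1,\ldots,s\}$ be the set of informative features. We observe
\[
\bX=\bA_0+\bE,\qquad (\bA_0)_{ij}=\mu z_i\,\one(j\in S),
\]
where the entries of $\bE$ are independent $N(0,1)$ and independent of the labels. As in the theoretical section of Wang et al.\ (2018), (\ref{scc}) is applied to $\bX$ itself. Throughout, $\mu>0$ and $\zeta\in(0,1]$ are fixed, $n\to\infty$, and
\begin{equation}\label{regime}
n^{\zeta}\le p\le n^{1/\zeta},\qquad s/\log n\to\infty,\qquad s/\sqrt p\to0.
\end{equation}
``With high probability'' means with probability tending to one. The letters $c,C$ denote positive absolute constants, and $c_\mu,C_\mu$ denote positive constants depending only on $\mu$. Their values may change between occurrences.

We measure the prediction error by
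\[
\loss=\frac{\|\wh\bA-\bA_0\|_F^2}{ns}.
\]
Wang et al.\ divide by $np$, but on that scale the zero matrix is already consistent when $s=o(p)$. On our scale it has error $\mu^2$. The selected set is $\wh S=\{j:\wh\ba_j\ne\mathbf 0\}$. We say that $\wh\bA$ \emph{recovers the clusters} if $\wh A_i=\wh A_k$ holds exactly when $z_i=z_k$.

\subsection{Weights}

For $1\le m\le n-1$, let $\iota^m_{ik}=1$ if one of $X_i,X_k$ is among the $m$ Euclidean nearest neighbors of the other, and let $\iota^m_{ik}=0$ otherwise. \emph{Nearest-neighbor weights} have the form
\begin{equation}\label{weights}
w_{ik}=\iota^m_{ik}\,f(\|X_i-X_k\|_2^2),\qquad f:[0,\infty)\to[0,\infty)\ \text{nonincreasing}.
\end{equation}
The choice $f(x)=e^{-\phi x}$ gives the weights of Chi and Lange (2015), which Wang et al.\ adopt. The choice $m=n-1$, $f=1$ gives uniform weights. A \emph{tuning} consists of $m$, $f$, $q\in\{1,2\}$, and nonnegative numbers $\gamma_1,\gamma_2,u_1,\ldots,u_p$.

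A lower bound on the total weight between the clusters would not be enough for our purpose. Most edges may end at $o(n)$ hubs, and an estimator with small error is free to misplace these. We use the following robust property instead.

\begin{definition}
Symmetric nonnegative weights are $(\alpha,v)$-leaky if there is $\tau\ge0$ with the following two properties.

(i) At least $n/5$ observations $i$ have degree $\sum_{k\ne i}w_{ik}\le\tau$.

(ii) For every $y\in\mathbb R^n$ with $\#\{i:z_iy_i<1\}\le\alpha n$, and every set $V$ of at most $v$ observations,
\[
\sum_{i<k,\ i,k\notin V}w_{ik}\,\one(|y_i-y_k|\ge1)\ \ge\ \alpha n\tau .
\]
\end{definition}

Leakiness is preserved when the weights are multiplied by a nonnegative number.

\begin{lemma}\label{leaky}
With high probability, the weights (\ref{weights}) are $(c\rho,\log^3n)$-leaky for all $m$ and $f$ simultaneously.
\end{lemma}

The proof finds edges that the noise alone forces into the graph, whatever the labels are. The next lemma goes in the opposite direction. Put
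\[
m_*=\big\lceil e^{\sqrt{\log n}}\big\rceil .
\]

\begin{lemma}\label{expand}
Let $w_{ik}=\iota^{m_*}_{ik}$. With high probability, there are numbers $\nu_i\ge cm_*$ with the following properties.

(i) At most $C\rho m_*n$ edges join the two clusters. For each $i$, at most $C\rho^{1/2}\nu_i$ of them meet $i$.

(ii) For each true cluster $K$ and all vectors $(B_i)_{i\in K}$ with sum zero,
\[
\sum_{i<k,\ i,k\in K}w_{ik}\|B_i-B_k\|_2\ \ge\ \sum_{i\in K}\nu_i\|B_i\|_2 .
\]
\end{lemma}

\section{Theoretical Properties}

All results below assume the model of Section 2.1 and condition (\ref{regime}). The first theorem is the lower bound.

\begin{theorem}\label{lower}
With high probability, every tuning satisfies $\loss\ge c_\mu\rho^2$.
\end{theorem}

The bound holds on a single event, so the tuning may depend on both $\bX$ and $\bA_0$. For the upper bound, we use feature weights based on variance screening, a familiar device for sparse mixtures (Azizyan et al., 2013):
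\begin{equation}\label{screen}
\wt S=\{j:\|\bx_j\|_2^2>n+n^{3/4}\},\qquad u_j=\one(j\notin\wt S),\qquad\gamma_2=2\sqrt n .
\end{equation}

\begin{theorem}\label{upper}
There are absolute constants $c,C,C_0$ such that the following holds. Suppose that $\rho\le c\min(1,\mu)$. Take $q=2$, $m=m_*$, $f=1$, $\gamma_1=C_0|\wt S|^{1/2}/m_*$, and the choices in (\ref{screen}). Then with high probability $\wh\bA$ recovers the clusters, $\wh S=S$, and $\loss\le C\rho^2$.
\end{theorem}

If $\rho>c\min(1,\mu)$, a large feature penalty gives $\wh\bA=\mathbf 0$ and $\loss=\mu^2\le C_\mu\rho^2$. The two theorems therefore determine the optimal rate.

\begin{corollary}
With high probability,
\[
c_\mu\exp\Big\{-8\mu^2s\sqrt{\frac{\log n}{3p}}\Big\}\ \le\ \inf_{\rm tunings}\loss\ \le\ C_\mu\exp\Big\{-8\mu^2s\sqrt{\frac{\log n}{3p}}\Big\}.
\]
In particular, some sequence of tunings has $\loss\to0$ in probability if and only if $s^2\log n/p\to\infty$.
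\end{corollary}

\begin{remark}\rm
The exponent has a simple origin. Seen from one observation, the squared distances to the others have standard deviation about $\sqrt{6p}$. A change of cluster adds $4\mu^2s$ to a squared distance. The nearest neighbors lie about $\sqrt{2\log n}$ standard deviations below the mean, and there this shift multiplies the density by $\rho$.
\end{remark}

Next, we show that the condition $\rho\le c\mu$ in Theorem \ref{upper} is needed for exact recovery, up to the constant.

\begin{theorem}\label{exact}
With high probability, the following holds for every tuning. If $\wh\bA$ recovers the clusters, then $\rho\le C\mu$. If moreover $q=2$, then $|\wh S|\le C\mu^2s/\rho^2$.
\end{theorem}

\begin{remark}\rm
For small fixed $\mu$, Theorems \ref{upper} and \ref{exact} place the threshold for exact recovery at
\[
s=\frac{\sqrt3}{4\mu^2}\Big\{\log\frac1\mu+O(1)\Big\}\sqrt{\frac p{\log n}},
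\]
where $O(1)$ is bounded by an absolute constant.
\end{remark}

\begin{remark}\rm
Theorem \ref{exact} also confirms that the group-lasso penalty helps. If $\gamma_2=0$, then $\wh\bA$ has the same column means as $\bX$, so $|\wh S|=p$ almost surely. Under (\ref{regime}) we have $s/\rho^2=o(p)$. Thus, with high probability, ordinary convex clustering with $q=2$ and weights (\ref{weights}) does not recover the clusters anywhere in this regime. The sparse version does so once $s$ exceeds a multiple of $\sqrt{p/\log n}$ that depends on $\mu$.
\end{remark}

\section{Practical Issues}

\subsection{Selection of Weights}

One may try to escape Theorem \ref{lower} with local bandwidths, shared neighbors, diffusion distances or a spectral embedding. All of these are functions of $\bX\bX^{\rm T}$, as are the pairwise distances. The next theorem shows that a polynomial dependence on $p$ remains for every such rule.

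\begin{theorem}\label{rotation}
Suppose in addition that $s=o(\sqrt{p/n})$. Let $(w_{ik})=\psi_n(\bX\bX^{\rm T})$, where $\psi_n$ is a deterministic measurable rule that returns symmetric nonnegative weights. With high probability, the following hold for all $q\in\{1,2\}$, $\gamma_1$, $\gamma_2$ and $(u_j)$.

(a) If $q=1$ or $|\wh S|\le2s$, then $\loss\ge c_\mu$.

(b) If $\mu\le c$, then $\wh\bA$ does not recover the clusters.
\end{theorem}

The dependence on $p$ disappears if the features are screened before the graph is built.

\begin{proposition}\label{twostage}
Take $q=2$, $\gamma_1=2n|\wt S|^{1/2}$, and the choices in (\ref{screen}). Let $w_{ik}=\iota^m_{ik}$ with $m=\lceil n/3\rceil$, where the neighbors are computed from the features in $\wt S$ only. Then with high probability $\wh\bA$ recovers the clusters, $\wh S=S$, and $\loss=(2+o(1))/n$.
\end{proposition}

\begin{remark}\rm
Ndaoud (2022) gives an estimator based on $\bX\bX^{\rm T}$ that recovers the labels up to sign with high probability if, for a fixed $\epsilon>0$,
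\[
\mu^2s\ge(1+\epsilon)\big\{1+\sqrt{1+2p/(n\log n)}\big\}\log n .
\]
Put unit weights within its two clusters and zero weights between them. The proof of Proposition \ref{twostage} then applies. So the condition of Theorem \ref{rotation} cannot be relaxed by more than a factor of order $\sqrt{\log n}$.
\end{remark}

\subsection{Selection of Tuning Parameters}

Theorems \ref{lower} and \ref{exact} cover stability selection, information criteria, and feature weights derived from any pilot estimate. Theorem \ref{upper} shows that a flat kernel with $n^{o(1)}$ neighbors already has the optimal rate. In this model, further tuning of the kernel can gain only a constant factor, whereas rebuilding the graph gains a factor $n^{1-o(1)}$.

\section{Summary}

In this paper, the best prediction error of sparse convex clustering with nearest-neighbor weights is determined up to constants, for a two-cluster Gaussian model under (\ref{regime}). The error can vanish exactly when $s\gg\sqrt{p/\log n}$, although $s\gg\log n$ suffices after screening. The lower bounds concern the solution of (\ref{scc}) itself. They do not apply to a refit, or to a second clustering method run on the selected features. We have not determined the leading constant in the rate or the best accuracy of partial recovery.

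\section*{References}
\small
\begin{description}\itemsep0pt
\item Azizyan, M., Singh, A. and Wasserman, L. (2013). Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. \emph{NeurIPS}.
\item Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} 64.
\item Chakraborty, S. and Xu, J. (2023). Biconvex clustering. \emph{J. Comput. Graph. Statist.} 32.
\item Chi, E. C. and Lange, K. (2015). Splitting methods for convex clustering. \emph{J. Comput. Graph. Statist.} 24.
\item Dunlap, A. and Mourrat, J.-C. (2022). Local versions of sum-of-norms clustering. \emph{SIAM J. Math. Data Sci.} 4.
\item Dunlap, A. and Mourrat, J.-C. (2024). Sum-of-norms clustering does not separate nearby balls. \emph{J. Mach. Learn. Res.} 25.
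\item Hocking, T. D., Joulin, A., Bach, F. and Vert, J.-P. (2011). Clusterpath: an algorithm for clustering using convex fusion penalties. \emph{ICML}.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.
\item Lindenbaum, O., Shaham, U., Svirsky, J., Peterfreund, E. and Kluger, Y. (2021). Differentiable unsupervised feature selection based on a gated Laplacian. \emph{NeurIPS}; arXiv:2007.04728.
\item Lindsten, F., Ohlsson, H. and Ljung, L. (2011). Clustering using sum-of-norms regularization. \emph{IEEE Statistical Signal Processing Workshop}.
\item Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.} 50.
\item Pelckmans, K., De Brabanter, J., Suykens, J. and De Moor, B. (2005). Convex clustering shrinkage. \emph{PASCAL Workshop on Statistics and Optimization of Clustering}.
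\item Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.
\item Radovanovi\'c, M., Nanopoulos, A. and Ivanovi\'c, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.} 11.
\item Rosen, S., Chi, E. C. and Xu, J. (2026). Biconvex biclustering. arXiv:2604.03936.
\item Rosen, S. and Xu, J. (2026). Affinity graph connectivity in convex clustering. arXiv:2605.24673.
\item Sun, D., Toh, K.-C. and Yuan, Y. (2021). Convex clustering: model, theoretical guarantee and efficient algorithm. \emph{J. Mach. Learn. Res.} 22.
\item Tan, K. M. and Witten, D. (2015). Statistical properties of convex clustering. \emph{Electron. J. Statist.} 9.
\item Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
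\item Wang, B., Zhang, Y., Sun, W. W. and Fang, Y. (2018). Sparse convex clustering. \emph{J. Comput. Graph. Statist.} 27; arXiv:1601.04586.
\item Wang, M. and Allen, G. I. (2021). Integrative generalized convex clustering optimization and feature selection for mixed multi-view data. \emph{J. Mach. Learn. Res.} 22.
\end{description}
\normalsize

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Unmarked norms are Euclidean for vectors and spectral for matrices. Ties between distances have probability zero and are ignored.

\subsection*{A.1 Preliminaries}

Put $t=\sqrt{2\log n}$, $\delta=4\mu^2s/\sqrt{6p}$ and $\eta=1/\log n$. Then $\delta\to0$ and $\rho=e^{-\delta t}$. Hence $m_*$ and $1/\rho$ are $n^{o(1)}$, and $\rho m_*$ grows faster than any power of $\log n$. For $i\ne k$, define
\[
\xi_i=\frac{\|E_i\|^2-p}{\sqrt{6p}},\qquad T_{ik}=\xi_k-\frac{2\langle E_i,E_k\rangle}{\sqrt{6p}},\qquad D_{ik}=\frac{\|X_i-X_k\|^2-2p}{\sqrt{6p}}.
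\]
Expanding the square gives
\begin{equation}\label{dist}
D_{ik}=\xi_i+T_{ik}+\delta\,\one(z_i\ne z_k)+e_{ik},\qquad e_{ik}=\frac{2\mu(z_i-z_k)}{\sqrt{6p}}\sum_{j\in S}(E_{ij}-E_{kj}).
\end{equation}
We use the bound $P(|\chi^2_d-d|\ge2\sqrt{dx}+2x)\le2e^{-x}$ of Laurent and Massart (2000). Take $x=1.05\log n$ and use Gaussian tail bounds. With probability $1-O(n^{-0.05})$, for all $i\ne k$,
\begin{equation}\label{good}
|\xi_i|\le0.6t,\qquad|\langle E_i,E_k\rangle|\le4\sqrt{p\log n},\qquad|e_{ik}|\le\eta .
\end{equation}
Whenever we condition on one row of $\bE$, we assume that it satisfies the first bound. All $o(1)$ terms are uniform over such rows.

Given $E_k$, the variables $T_{ik}$, $i\ne k$, are independent, and
\begin{equation}\label{inlaw}
T_{ik}\sim N(\xi_k,\sigma_k^2),\qquad\sigma_k^2=2\|E_k\|^2/(3p)=2/3+o(1).
\end{equation}
Given $E_i$, the variables $T_{ik}$, $k\ne i$, are independent and identically distributed, and
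\begin{equation}\label{outlaw}
P(T_{ik}\le x\mid E_i)=(1+o(1))\Phi(x)\quad\text{uniformly for }-2t\le x\le1,
\end{equation}
where $\Phi$ is the standard normal distribution function. To see this, rotate $E_i$ to a positive multiple of $(1,\ldots,1)$. Then $T_{ik}$ equals $(6p)^{-1/2}\sum_{j\le p}(G_j^2-1-2G_j)$, with independent standard normal $G_j$, plus a centered Gaussian term of variance $O(\log n/p)$. The latter exceeds $p^{-1/4}$ in absolute value with probability smaller than any power of $1/n$. The summands have variance $6$ and a finite moment generating function near zero. Cram\'er's theorem (Petrov, 1975, Chapter VIII) says that the distribution function of such a standardized sum is $(1+o(1))\Phi(x)$ for $|x|=o(p^{1/6})$. This proves (\ref{outlaw}).

The usual bounds on the Mills ratio give
\begin{equation}\label{mills}
\max(-x,1/2)\le(\log\Phi)'(x)\le1+|x|\qquad(x\le0.1).
\end{equation}
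Write $Q(r)=\Phi^{-1}(r/n)$. Then $-t\le Q(r)\le0$ for $1/2\le r\le n/2$. We also need a combinatorial fact.

\begin{lemma}\label{pairs}
Let $I\subset\{1,\ldots,n\}$, and let $g:I\to\{1,\ldots,n\}$ have no fixed point. There is a family of at least $|I|/8$ disjoint pairs of observations, determined by $g$, with the following property. If $Y$ of these pairs have opposite labels, then for every $y\in\mathbb R^n$,
\[
\#\{i\in I:|y_i-y_{g(i)}|\ge1\}\ \ge\ Y-\#\{i:z_iy_i<1\}.
\]
\end{lemma}

\noindent\textbf{Proof:} By averaging over red--blue colorings, some coloring has at least $|I|/4$ red points $i\in I$ with $g(i)$ blue. The corresponding edges $\{i,g(i)\}$ form vertex-disjoint stars. In a star with $\ell\ge1$ leaves, choose $\lfloor(\ell+1)/2\rfloor\ge\ell/2$ disjoint pairs of vertices. The paths joining these pairs have length at most two and share no edges. Suppose that a pair has opposite labels and that $z_iy_i\ge1$ at both of its points. Then its two $y$-values differ by at least $2$, so $y$ changes by at least $1$ along some edge of its path. Each point with $z_iy_i<1$ spoils at most one pair.\done

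\subsection*{A.2 Proof of Lemma \ref{leaky}}

Let $T_{i(1)}<\cdots<T_{i(n-1)}$ be the ordered values of $T_{ik}$, $k\ne i$, and put $T_{i(n)}=\infty$. Let $g_r(i)$ be the index $k$ of rank $r$. These objects depend only on $\bE$.

\medskip\noindent\textbf{Step 1: most rows are regular.} Call $i$ \emph{regular} if $|T_{i(r)}-Q(r)|\le0.1$ for all integers $1\le r\le n/2$. Given $E_i$, the two counts $\#\{k:T_{ik}\le Q(r)\pm0.1\}$ are binomial. By (\ref{outlaw}) and (\ref{mills}), their means are at least $1.04r$ and at most $r/1.04$, respectively. For $r\le\log^2n$, the factor $1.04$ improves to $e^{t/20}$. We apply Markov's inequality to the smaller count when $r\le\log^2n$, and Chernoff's inequality in all other cases. This gives
\[
P(i\text{ is not regular})\le Ce^{-t/20}\log^2n+O(1/n)=o(\rho).
\]
So with high probability only $o(\rho n)$ rows are not regular.

\medskip\noindent\textbf{Step 2: no hub is too large.} Let $d_k$ be the number of $i$ with $k\in\{g_1(i),\ldots,g_{m_*}(i)\}$. Since $n\Phi(-0.9t)=n^{0.19+o(1)}$, Chernoff's inequality gives $T_{i(m_*)}\le-0.9t$ for all $i$. By (\ref{inlaw}),
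\[
P(T_{ik}\le-0.9t\mid E_k)\le\Phi(-0.3t/\sigma_k)\le n^{-0.13}.
\]
A second use of Chernoff's inequality shows that
\begin{equation}\label{hub}
\max_kd_k\le n^{0.9}\quad\text{with probability }1-O(n^{-0.05}).
\end{equation}

\medskip\noindent\textbf{Step 3: edges forced by the noise.} Put $\delta'=\delta+2\eta$. For each $m$, let
\[
m_i=\#\{k:T_{ik}<T_{i(m+1)}-\delta'\}\le m .
\]
Suppose that $r\le m_i$. By (\ref{dist}) and (\ref{good}), every $k$ of rank greater than $m$ is farther from $X_i$ than $g_r(i)$ is. Hence $\iota^m_{i,g_r(i)}=1$.

Let $I_-=\{i:\xi_i\le-1/2\}$. Since $\xi_i$ is asymptotically $N(0,1/3)$, we have $P(i\in I_-)\to\Phi(-\sqrt3/2)>1/6$. We claim that with high probability
\begin{equation}\label{mass}
H_m:=\sum_{i\in I_-}m_i\ \ge\ c\rho mn\quad\text{for all }m.
\end{equation}
Put $x=Q(m/2)$. Given $E_i$, the number of $k$ with $T_{ik}\le x$ has mean $(1/2+o(1))m$. By (\ref{mills}), the number with $T_{ik}\le x-\delta'$ has mean at least $(1/2-o(1))\rho m$. If the first number is at most $m$, then $m_i$ is at least the second. For $m\ge m_*$, Chernoff's inequality and a union bound now give $m_i\ge\rho m/4$ for all $i$ and all such $m$. This proves (\ref{mass}) for $m\ge m_*$.

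Let $m<m_*$. Given $E_i$ and $T_{ik}$, Markov's inequality shows that, with probability at least $1/2-o(1)$, fewer than $m$ other entries of row $i$ are at most $x$. Thus $\E(m_i\mid E_i)\ge(1/4-o(1))\rho m$, and $\E H_m\ge c\rho mn$.

To bound the variance, note that $m_i$ depends only on the $m+1$ smallest entries of row $i$. Resampling $E_k$ therefore changes $H_m$ by at most $m(1+d_k+d_k')$, where $d_k'$ is the new value of $d_k$. We have $\sum_kd_k=nm_*$ and $d_k\le n$. The Efron--Stein inequality and (\ref{hub}) give
\[
{\rm Var}(H_m)\le Cm^2\big(n+nm_*\,\E\max_kd_k\big)\le n^{1.95+o(1)}.
\]
Since $(\E H_m)^2\ge n^{2-o(1)}$, Chebyshev's inequality and a union bound over $m<m_*$ complete the proof of (\ref{mass}).

For $1\le r\le m$, let $I_{r,m}$ be the set of regular $i\in I_-$ with $m_i\ge r$. Apply Lemma \ref{pairs} to $g_r$ on $I_{r,m}$. The pairs depend only on $\bE$. Given $\bE$, they have opposite labels independently, each with probability $1/2$. By Hoeffding's inequality, with high probability the number $Y_{r,m}$ of opposite pairs satisfies
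\begin{equation}\label{opp}
Y_{r,m}\ge|I_{r,m}|/16-n^{2/3}\quad\text{for all }r,m.
\end{equation}

\medskip\noindent\textbf{Step 4: an arbitrary kernel.} The rest is deterministic on the events above. Fix $m$ and $f$, and regard $f$ as a function of $D_{ik}$. Put
\[
\bar m=\lceil m/2\rceil,\qquad\omega_r=f(Q(r)-1/4)\quad(r\le\bar m),\qquad\Omega=\sum_{r\le\bar m}\omega_r,\qquad\tau=10\,\Omega .
\]
The sequence $\omega_r$ is nonincreasing.

Let $i$ be regular with $\xi_i\ge0$. For $r\le\bar m$, the $r$-th smallest of the $D_{ik}$ is at least $Q(r)-1/4$. So the edges from $i$ to its own $m$ nearest neighbors have total weight at most $2\Omega$. Every other edge at $i$ has weight at most $\omega_{\bar m}\le2\Omega/m$. If $i$ occurs in at most $4m$ neighbor lists, its degree is therefore at most $\tau$. There are $(1/2+o(1))n$ regular $i$ with $\xi_i\ge0$, and at most $n/4$ points occur in more than $4m$ lists. This proves (i).

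Now let $r\le\bar m$ and $i\in I_{r,m}$. Then
\[
D_{i,g_r(i)}\le-1/2+Q(r)+0.1+\delta+\eta\le Q(r)-1/4,
\]
so $w_{i,g_r(i)}\ge\omega_r$. The size $|I_{r,m}|$ is nonincreasing in $r$. Chebyshev's sum inequality, Step 1 and (\ref{mass}) give
\begin{equation}\label{profile}
\sum_{r\le\bar m}\omega_r|I_{r,m}|\ \ge\ \Omega\sum_{i\in I_-\text{ regular}}\frac{\min(m_i,\bar m)}{\bar m}\ \ge\ \Omega\Big\{\frac{H_m}m-o(\rho n)\Big\}\ \ge\ c\rho n\Omega .
\end{equation}
For every $k$ and every integer $\ell\ge1$, at most $\ell n/m_*$ indices $i$ have $k\in\{g_1(i),\ldots,g_\ell(i)\}$. This is trivial for $\ell\ge m_*$ and follows from (\ref{hub}) otherwise. Summation by parts yields
\[
\sum_{r\le\bar m}\omega_r\,\#\{i:g_r(i)=k\}\le\Omega n/m_* .
\]
Take $y$ and $V$ as in (ii), with $v=\log^3n$. Each edge arises at most twice in the form $\{i,g_r(i)\}$. By Lemma \ref{pairs} and (\ref{opp}), the sum in (ii) is at least
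\[
\frac12\sum_{r\le\bar m}\omega_r\Big(\frac{|I_{r,m}|}{16}-n^{2/3}-\alpha n-|V|\Big)-\frac{|V|\,\Omega n}{2m_*}.
\]
The terms $n^{2/3}$, $|V|$ and $|V|n/m_*$ are $o(\rho n)$. By (\ref{profile}), the expression is at least $\alpha n\tau$ when $\alpha$ is a small enough absolute multiple of $\rho$.\done

\subsection*{A.3 Proof of Lemma \ref{expand}}

Condition on the labels. We may assume that both clusters have size $(1/2+o(1))n$. Write $m=m_*$ and $Q=Q(m)$, so that $Q=-t+O(1)$. By (\ref{mills}), for fixed $h$,
\[
n\Phi(Q+h/t)=(e^h+o(1))m,\qquad n\Phi(Q+h/t-\delta)=(e^h+o(1))\rho m .
\]

\medskip\noindent\textbf{Step 1: degrees.} By (\ref{outlaw}) and Chernoff's inequality, the following holds for all $i$ with high probability. At most $m$ indices $k$ have $T_{ik}\le Q-2/t$, and at least $m$ indices in the cluster of $i$ have $T_{ik}\le Q+2/t$. Draw an \emph{arc} $i\to k$ if $z_i=z_k$ and $T_{ik}\le Q-3/t$. Since $\eta=o(1/t)$, (\ref{dist}) has two consequences. First, every arc is an edge of the graph. Second, if $k$ is one of the $m$ nearest neighbors of $i$ and $z_k\ne z_i$, then
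\begin{equation}\label{cross}
T_{ik}\le Q+3/t-\delta .
\end{equation}

Fix a cluster $K$ of size $N$. For $k\in K$, put
\[
h_k=\frac{Q-3/t-\xi_k}{\sigma_k}\in[-2t,-0.48t],\qquad P_k=\Phi(h_k),\qquad\lambda_k=NP_k .
\]
Let $m_0=e^{-3}m/2$. By (\ref{inlaw}), (\ref{outlaw}) and Chernoff's inequality, with high probability every $k\in K$ has
\begin{equation}\label{degrees}
(1+o(1))m_0\ \text{outgoing arcs},\qquad\lambda_k+o(\lambda_k+m)\ \text{incoming arcs}.
\end{equation}
Counting all arcs in two ways gives $\sum_{k\in K}\lambda_k=(1+o(1))Nm_0$. In particular $\sum_{k\in K}P_k\le m$.

Given $E_i$, the event (\ref{cross}) has probability at most $C\rho m/n$. Given $E_k$, by (\ref{mills}), it has probability at most $CP_k\exp(-0.48t\delta/\sigma_k)\le C\rho^{1/2}P_k$. Apply Chernoff's inequality in both directions, and recall that $\rho m\gg\log n$. With high probability, at most $C\rho mn$ edges join the clusters, and at most $C\rho^{1/2}(m_0+\lambda_k)$ of them meet $k$. This proves (i) with $\nu_k=(m_0+\lambda_k)/28$.

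\medskip\noindent\textbf{Step 2: a spectral bound.} Define a matrix $\bM$ on $K\times K$, with zero diagonal, by
\[
M_{ik}=\frac{\one(i\to k)-P_k}{\sqrt{\lambda_k+m}}\qquad(i\ne k).
\]
We show that $\|\bM\|\le\log n$ with high probability. We use the standard decoupling by a random subset (Vershynin, 2018, Section 6.1). For $I\subset K$, let $\bM^I$ keep only the entries in $I\times(K\setminus I)$. Then $\bM$ is four times the average of $\bM^I$ over all $I$. Let $\mathcal G$ be the event that (\ref{good}) and (\ref{degrees}) hold.

Fix $I$ and condition on $E_k$, $k\in K\setminus I$. We may assume that these rows satisfy the first two bounds in (\ref{good}) and that their $P_k$ sum to at most $m$, since otherwise $\mathcal G$ fails. The rows of $\bM^I$ indexed by $I$ are then independent and centered, with a common covariance matrix $\Sigma$. Its diagonal entries are at most $1/N$.

The event $i\to k$ says that the standard normal variable $-\langle E_i,E_k\rangle/\|E_k\|$ is at most $h_k$. For $k\ne l$, two such variables have correlation $O(\sqrt{\log n/p})$. The derivative of the bivariate normal distribution function with respect to the correlation is the bivariate density. In this range, that density at $(h_k,h_l)$ is $(1+o(1))\Phi'(h_k)\Phi'(h_l)$. By (\ref{mills}),
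\[
\big|{\rm Cov}\{\one(i\to k),\one(i\to l)\}\big|\le Ct^2\sqrt{\log n/p}\;P_kP_l\le P_kP_l/m .
\]
Hence the off-diagonal part of $\Sigma$ has norm at most $m^{-1}\sum_kP_k^2/(\lambda_k+m)\le1/N$, and $\|\Sigma\|\le2/N$.

On $\mathcal G$, each row of $\bM^I$ has squared norm at most $2+2m/N\le3$. The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) states that independent positive semidefinite $d\times d$ matrices $\mathbf Y_i$ with $\|\mathbf Y_i\|\le L$ satisfy
\[
\E\Big\|\sum_i\mathbf Y_i\Big\|\le(e-1)\Big\|\sum_i\E\mathbf Y_i\Big\|+L\log d .
\]
Apply it to the outer products of the rows, after replacing each row of squared norm greater than $3$ by zero. This replacement only decreases $\E\mathbf Y_i$ and changes nothing on $\mathcal G$. We obtain $\E(\|\bM^I\|^2\one_{\mathcal G})\le C\log n$. Thus $\E(\|\bM\|\one_{\mathcal G})\le C\sqrt{\log n}$, and Markov's inequality proves the claim.

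\medskip\noindent\textbf{Step 3: expansion.} Let $U\subset K$ have $\beta=|U|/N\le1/2$. Put $\Gamma=m_0|U|$ and $\Lambda=\sum_{k\in U}\lambda_k$. The number of arcs inside $U$ is at most
\[
\beta\Lambda+\|\bM\|\sqrt{|U|(\Lambda+m|U|)}=\beta\Lambda+o(\Gamma+\Lambda).
\]
We have both $\beta\Lambda\le\Lambda/2$ and $\beta\Lambda\le(1+o(1))\Gamma$. Hence $\beta\Lambda\le(1/3+o(1))(\Gamma+\Lambda)$. By (\ref{degrees}), at least $(1/3-o(1))(\Gamma+\Lambda)$ arcs have exactly one end in $U$. An edge carries at most two arcs. So at least $(\Gamma+\Lambda)/7=4\sum_{k\in U}\nu_k$ edges join $U$ to $K\setminus U$.

Let $y\in\mathbb R^K$ have sum zero and median $y_*$. Integrating the last bound over the level sets of $y$ on both sides of $y_*$ gives
\[
\sum_{i<k,\ i,k\in K}w_{ik}|y_i-y_k|\ge4\sum_k\nu_k|y_k-y_*| .
\]
Moreover, $|y_*|\le N^{-1}\sum_k|y_k-y_*|$ and $\sum_k\nu_k\le3N\min_k\nu_k$. Therefore $\sum_k\nu_k|y_k|\le4\sum_k\nu_k|y_k-y_*|$. This proves (ii) for scalars. For vectors, apply the scalar inequality to the projections on a uniformly random direction and take expectations.\done

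\subsection*{A.4 Proofs of Theorems \ref{lower} and \ref{exact}}

Both theorems follow from Lemma \ref{leaky} and the next lemma, with $\alpha=c\rho$.

\begin{lemma}\label{engine}
With high probability, the following holds for all $\alpha\in[n^{-1/4},1]$, all $v\ge0$, all $(\alpha,v)$-leaky weights, and all $q\in\{1,2\}$, $\gamma_1$, $\gamma_2$ and $(u_j)$.

(a) If $q=1$, or $|\wh S|\le2s$, or $v\ge\log^3n$, then $\loss\ge c_\mu\alpha^2$.

(b) If $\wh\bA$ recovers the clusters, then $\alpha\le C\mu$. If moreover $q=2$, then $\alpha^2|\wh S|\le C\mu^2s$.
\end{lemma}

\noindent\textbf{Proof:} We use three properties of the noise, each of which holds with high probability.
\begin{itemize}
\item[(N1)] Every submatrix of $\bE$ with row set $V$ and column set $J$, both of size at least $6\log(np)$, satisfies $\|\bE_{V,J}\|_F\le2\sqrt{|V||J|}$.
\item[(N2)] There is an absolute constant $c_0\in(0,1/4]$ such that, for all $j$, $\theta\ge0$ and $b\in\mathbb R$, all but at most $n/20$ rows satisfy $|\theta z_iE_{ij}-b|\ge2c_0\max(\theta,|b|)$.
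\item[(N3)] The sums $\sum_iz_i$, $\sum_iE_{ij}$ and $\sum_iz_iE_{ij}$, for all $j$, are at most $n^{2/3}$ in absolute value.
\end{itemize}
For (N1), use the chi-square bound with $x=2(|V|+|J|)\log(np)$ and a union bound. For (N2), choose $c_0$ so that each interval $\{x:|x-b|<2c_0\max(1,|b|)\}$ has standard normal probability at most $1/40$. Then apply the Dvoretzky--Kiefer--Wolfowitz inequality to each column. Property (N3) follows from sub-Gaussian tail bounds.

Absorb $\gamma_1$ into the weights. The optimality conditions provide subgradients $Z_{ik}=-Z_{ki}$ of $\|\cdot\|_q$ at $\wh A_i-\wh A_k$, and numbers $\theta_j\in[0,1]$, such that
\begin{equation}\label{kkt}
\wh A_{ij}=\theta_j(X_{ij}-R_{ij}),\qquad R_i=\sum_kw_{ik}Z_{ik}.
\end{equation}
Here $\theta_j=(1+\gamma_2u_j/\|\wh\ba_j\|)^{-1}$ for $j\in\wh S$, and $\theta_j=0$ otherwise.

Let $U$ be the set of observations of degree at most $\tau$, so that $|U|\ge n/5$. Call feature $j$ \emph{active} if $|R_{ij}|>c_0$ for at least half of the $i\in U$. Let $n_a$ be the number of active features. For $i\in U$, we have $\|R_i\|_\infty\le\tau$ if $q=1$, and $\|R_i\|_2\le\tau$ if $q=2$. Consequently,
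\begin{equation}\label{active}
\tau\ge c_0\quad\text{if }q=1\text{ and }n_a\ge1;\qquad\tau\ge c_0\sqrt{n_a/2}\quad\text{if }q=2 .
\end{equation}

\medskip\noindent\textbf{Part (a), Step 1: many features are active.} Put $\Delta=\wh\bA-\bA_0$ and $\varepsilon=\loss^{1/2}$. Suppose that $\varepsilon\le c_1\alpha$. We derive a contradiction when $c_1$ is small enough in terms of $\mu$.

Write $\mu_j=\mu\one(j\in S)$. By (\ref{kkt}),
\[
z_i\Delta_{ij}=\theta_jz_iE_{ij}-(1-\theta_j)\mu_j-\theta_jz_iR_{ij}.
\]
If $j$ is not active, at least $n/10$ rows have $|R_{ij}|\le c_0$. By (N2), at least $n/20$ of them have $|\Delta_{ij}|\ge c_0\max\{\theta_j,(1-\theta_j)\mu_j\}$. Hence
\begin{equation}\label{inactive}
\sum_{j\text{ not active}}\max\{\theta_j,(1-\theta_j)\mu_j\}^2\le20\varepsilon^2s/c_0^2 .
\end{equation}
For $j\in S$, the maximum is at least $\min(1,\mu)/2$. So $n_a\ge s/2$ when $c_1$ is small.

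\medskip\noindent\textbf{Step 2: an energy inequality.} Let $J\supset S$ be a set of features, and let $\langle\cdot,\cdot\rangle_J$ be the inner product restricted to these features. By (\ref{kkt}), $R_{ij}\wh A_{ij}\le(X_{ij}-\wh A_{ij})\wh A_{ij}$. Using (N1) and (N3), we obtain
\begin{align}
\sum_{i<k}w_{ik}\langle Z_{ik},\wh A_i-\wh A_k\rangle_J
&\le\langle\bE-\Delta,\bA_0+\Delta\rangle_J\nonumber\\
&\le\mu sn^{2/3}+\big(2\sqrt{n|J|}+\mu\sqrt{ns}\big)\varepsilon\sqrt{ns}\nonumber\\
&\le(2+\mu)(\varepsilon+n^{-1/3})\,n\sqrt{s|J|}.\label{energy}
\end{align}
Every term on the left is nonnegative.

Put $y_i=2(\mu s)^{-1}\sum_{j\in S}\wh A_{ij}$. If $z_iy_i<1$, then $\|\Delta_i\|^2\ge\mu^2s/4$. There are at most $4\varepsilon^2n/\mu^2\le\alpha n$ such rows, so leakiness applies to $y$. Call $\{i,k\}$ \emph{stretched} if $|y_i-y_k|\ge1$. A stretched pair satisfies
\begin{equation}\label{stretch}
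\|\wh A_{i,S}-\wh A_{k,S}\|_q\ge\mu s^{1/q}/2 .
\end{equation}

For $q=1$, take $J=S$ and $V=\emptyset$. The left side of (\ref{energy}) is at least $\alpha n\tau\mu s/2$, and $\tau\ge c_0$ by (\ref{active}). Hence
\begin{equation}\label{final}
\varepsilon+n^{-1/3}\ge c\alpha\mu/(2+\mu).
\end{equation}
This is a contradiction for small $c_1$ and large $n$.

For $q=2$, Step 3 below provides sets $J\supset S$ and $V$ such that
\begin{equation}\label{JV}
|J|\le6n_a,\qquad|V|\le v,\qquad\|\wh A_{i,J^c}\|\le\mu\sqrt s/4\quad\text{for }i\notin V .
\end{equation}
Consider a stretched pair outside $V$, and put $d=\wh A_i-\wh A_k$. By (\ref{stretch}) and (\ref{JV}), $\|d_{J^c}\|\le\mu\sqrt s/2\le\|d_J\|$. Therefore
\[
\langle Z_{ik},d\rangle_J=\|d_J\|^2/\|d\|\ge\mu\sqrt s/3 .
\]
The left side of (\ref{energy}) is thus at least $\alpha n\tau\mu\sqrt s/3$. Since $\tau\ge c\sqrt{|J|}$ by (\ref{active}), we again obtain (\ref{final}).

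\medskip\noindent\textbf{Step 3: control of the selected noise features.} If $|\wh S|\le2s$, then $J=S\cup\wh S$ and $V=\emptyset$ satisfy (\ref{JV}). So assume that $v\ge\log^3n$.

Sort the features that are neither informative nor active by decreasing $\theta_j$. Cut the list into blocks $J_0,J_1,\ldots$ of sizes $s,2s,4s,\ldots$, where the last block may be shorter. Let $J$ consist of $S$, $J_0$ and the active features. Then $|J|\le5n_a$. For $h\ge1$, put
\[
\vartheta_h=\max_{j\in J_h}\theta_j,\qquad b_h=2\vartheta_h\sqrt{2^hs},\qquad V_h=\{i:\|\wh A_{i,J_h}\|>b_h\}.
\]
We claim that $|V_h|<6\log(np)$. If $\vartheta_h=0$, then $V_h$ is empty. Otherwise, let $\mathbf F$ have rows $F_i=\wh A_{i,J_h}\one(i\in V_h)$. The map $a\mapsto a\one(\|a\|>b_h)$ is monotone, because it is a subgradient of the convex function $(\|a\|^2-b_h^2)_+/2$. For each pair, either $\wh A_i=\wh A_k$, or $Z_{ik}$ is a positive multiple of $\wh A_i-\wh A_k$. In both cases $\langle Z_{ik},F_i-F_k\rangle_{J_h}\ge0$. Sum over the pairs with weights $w_{ik}$. Since $\bX=\bE$ on the columns $J_h$, (\ref{kkt}) gives
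\[
0\le\sum_i\langle R_i,F_i\rangle_{J_h}\le\|\bE_{V_h,J_h}\|_F\|\mathbf F\|_F-\|\mathbf F\|_F^2/\vartheta_h .
\]
Suppose that $|V_h|\ge6\log(np)$. Apply (N1), after enlarging $J_h$ to $s$ columns if it is shorter. We obtain $\|\mathbf F\|_F\le b_h\sqrt{|V_h|}$, which contradicts the definition of $V_h$. This proves the claim.

There are at most $1+\log_2p$ blocks, so $V=\bigcup_{h\ge1}V_h$ has at most $\log^3n$ elements. By the sorting, $2^{h-1}s\,\vartheta_h^2\le\sum_{j\in J_{h-1}}\theta_j^2$. For $i\notin V$, (\ref{inactive}) now gives
\[
\|\wh A_{i,J^c}\|^2\le\sum_{h\ge1}b_h^2\le160\,\varepsilon^2s/c_0^2\le\mu^2s/16
\]
when $c_1$ is small. This proves (\ref{JV}) and part (a).

\medskip\noindent\textbf{Part (b).} Let the rows of $\wh\bA$ equal $a_+$ and $a_-$ on the two clusters, and put $d=a_+-a_-\ne0$. Let $j\in\wh S$. By (\ref{kkt}), $z_iR_{ij}-z_iE_{ij}$ is constant on each cluster. Two applications of (N2) give $|R_{ij}|\ge2c_0$ for all but $n/10$ rows. So every selected feature is active, and $n_a\ge|\wh S|\ge1$.

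Let $W$ be the total weight between the clusters. Leakiness with $y=z$ gives $W\ge\alpha n\tau$. Let $n_\pm$ be the cluster sizes, and let bars denote cluster means. The within-cluster terms cancel in $\bar R_\pm$, so
\[
\langle\bar R_+-\bar R_-,d\rangle=(1/n_++1/n_-)\,W\|d\|_q\ge4\alpha\tau\|d\|_q .
\]
By (\ref{kkt}), the left side is at most $\langle\bar X_+-\bar X_-,d\rangle$. By (N3),
\begin{equation}\label{means}
|\bar X_{\pm,j}\mp\mu_j|\le3n^{-1/3}\quad\text{for all }j .
\end{equation}
The vector $d$ is supported on $\wh S$. H\"older's inequality and (\ref{active}) give
\[
\begin{aligned}
4c_0\alpha&\le2\mu+6n^{-1/3}&&\text{if }q=1,\\
4c_0\alpha\sqrt{|\wh S|/2}&\le2\mu\sqrt{|\wh S\cap S|}+6n^{-1/3}\sqrt{|\wh S|}&&\text{if }q=2 .
\end{aligned}
\]
Since $n^{-1/3}=o(\alpha)$, part (b) follows.\done

\subsection*{A.5 Proofs of Theorem \ref{upper} and Proposition \ref{twostage}}

As in earlier recovery proofs (for example, Sun et al., 2021), we reduce the problem to one about the cluster means. With high probability, $\wt S=S$, (\ref{means}) holds, and $\|E_{i,S}\|\le2\sqrt s$ for all $i$. For $j\notin S$, we then have $\gamma_2u_j\ge\|\bx_j\|$. Setting a nonzero column $j$ to zero lowers the objective, so $\wh\ba_j=\mathbf 0$. It remains to minimize the objective $\mathcal J$ over the columns in $S$, which carry no feature penalty.

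Write $\bA=\bar\bA+\mathbf B$, where $\bar\bA$ replaces each row by its mean over the true cluster. The rows of $\mathbf B$ sum to zero on each cluster. Let $\pi_i$ be the weight from $i$ to the other cluster. Expanding the square and using the triangle inequality gives
\begin{equation}\label{split}
\mathcal J(\bA)-\mathcal J(\bar\bA)\ge\frac12\|\mathbf B\|_F^2+\gamma_1\sum_{i<k,\ z_i=z_k}w_{ik}\|B_i-B_k\|-\sum_i(2\sqrt s+\gamma_1\pi_i)\|B_i\| .
\end{equation}

\noindent\textbf{Proof of Theorem \ref{upper}:} By Lemma \ref{expand}, $\pi_i\le\nu_i/2$ if $c$ is small, and $\gamma_1\nu_i\ge4\sqrt s$ if $C_0$ is large. By part (ii) of that lemma, the right side of (\ref{split}) is at least $\|\mathbf B\|_F^2/2$. So $\wh\bA$ is constant on each cluster. Its two values minimize
\[
\frac{n_+}2\|\bar X_{+,S}-a_+\|^2+\frac{n_-}2\|\bar X_{-,S}-a_-\|^2+\gamma_1W\|a_+-a_-\| ,
\]
where $W$ is the number of edges between the clusters. By Lemma \ref{expand}(i), $\gamma_1W/n_\pm\le C\rho\sqrt s$. Put $d=\bar X_{+,S}-\bar X_{-,S}$. Every coordinate of $d$ is $2\mu+o(1)$. If $\rho\le c\mu$ with $c$ small, then $\gamma_1W(1/n_++1/n_-)<\|d\|$, and the minimizer is
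\[
a_\pm=\bar X_{\pm,S}\mp\frac{\gamma_1W}{n_\pm}\frac d{\|d\|}.
\]
Thus $a_+-a_-$ is a positive multiple of $d$. The clusters are recovered and $\wh S=S$. Finally, (\ref{means}) gives $\loss\le(C\rho+3n^{-1/3})^2\le C\rho^2$.\done

\noindent\textbf{Proof of Proposition \ref{twostage}:} Since $s\gg\log n$, the following holds uniformly with high probability. The squared distances on $S$ are $(2+o(1))s$ within clusters and $(2+4\mu^2+o(1))s$ between them. So no edge joins the clusters, and $\pi_i=0$. Each cluster $K$ is connected, because its minimum degree exceeds $|K|/2$. Hence
\[
\sum_{i<k,\ i,k\in K}w_{ik}\|B_i-B_k\|\ge\max_{i\in K}\|B_i\|\ge n^{-1}\sum_{i\in K}\|B_i\| .
\]
By (\ref{split}), $\wh\bA$ is constant on each cluster. On $S$ it therefore equals the cluster means, which differ in every coordinate by (\ref{means}). The total squared error of these means has the $\chi^2_{2s}$ distribution.\done

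\subsection*{A.6 Proof of Theorem \ref{rotation}}

By Lemma \ref{engine}, it suffices to show that the weights are $(1/300,0)$-leaky with high probability. Let $\tau$ be a median of the degrees, so that (i) holds. If $\tau=0$, then (ii) is trivial. Otherwise, let $I$ be the set of observations of degree at least $\tau$, so that $|I|\ge n/2$.

For each $i\in I$, draw $g(i)=k$ with probability proportional to $w_{ik}$. This probability is at most $w_{ik}/\tau$. Let $Y$ be the number of opposite pairs in Lemma \ref{pairs}, and let $\bar Y$ be its average over $g$. For every $y$,
\[
\sum_{i<k}w_{ik}\one(|y_i-y_k|\ge1)\ge\frac\tau2\big(\bar Y-\#\{i:z_iy_i<1\}\big).
\]
So (ii) holds with $\alpha=1/300$ outside the event $\mathcal B=\{\tau>0,\ \bar Y<n/100\}$. This event depends only on $z$ and $\bX\bX^{\rm T}$.

Let $P_0$ be the law under which $\bX$ is pure noise, independent of $z$. There are at least $n/16$ disjoint pairs for each $g$. By Markov's and Jensen's inequalities,
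\[
P_0(\mathcal B)\le e^{n/100}\Big(\frac{1+e^{-1}}2\Big)^{n/16}\le e^{-n/100}.
\]
We transfer this bound by a standard second-moment calculation (see Banks et al., 2018). The law of $(z,\bX\bX^{\rm T})$ does not change if the cluster means are replaced by $\pm\mu\sqrt s\,\mathbf v$, with $\mathbf v$ uniform on the unit sphere of $\mathbb R^p$. Let $L$ be the likelihood ratio of $(z,\bX)$ under that model with respect to $P_0$. With $\mathbf v'$ an independent copy of $\mathbf v$,
\[
\E_0L^2=\E\exp\{n\mu^2s\langle\mathbf v,\mathbf v'\rangle\}\le\exp\{n^2\mu^4s^2/(2p)\}=e^{o(n)}.
\]
The Cauchy--Schwarz inequality gives $P(\mathcal B)\le\{P_0(\mathcal B)\,\E_0L^2\}^{1/2}\to0$.\done

\end{document}
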